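# The value of extra links in strategic hiding and exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of Bloch, Dutta and Dziubiński, a hider builds a network on $n$ nodes and places an object within distance $d$ of the source. A seeker, who does not know the network, explores it by expanding search. On trees the search takes about $(n+d)/2$ steps. We ask how many links beyond a spanning tree the hider needs to do substantially better, and how much they bring him. With $k$ extra links and $d\ge4$, the value of the game is $(1/2+o(1))n$ if and only if $(k+1)d=o(n)$. Above this threshold the gain levels off. For fixed $d\ge 4$ and $k\ge n/(d+1)$, the value lies between $\frac{2d}{3(d+1)}n-\frac d3$ and $\frac23n+\frac k6+o(n)$. With one extra link the value is at most $n/2+C(d)$, which answers a question of those authors.

## 1 Introduction

An intruder who has broken into one machine of an organization learns about the others gradually, since each compromised machine reveals only its own connections. The administrator can use this ignorance by adding redundant connections, so that routes which look new lead back to places already searched. Every such connection has to be maintained, so it matters how many are needed before the deception has a noticeable effect.

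Bloch, Dutta and Dziubiński (2025) model this conflict as a game between a hider, who designs the network under a linking budget, and a seeker, who explores it. They solve the game when the budget allows only trees. When it allows one more link, they show that depth first search can be made to take about $2n/3$ steps, and they give a strategy that takes at most $9n/16+C(d)$. They suggest that cycles may be effective decoys. We ask at what budget cycles become effective against a seeker who responds optimally, and how effective they then are.

### 1.1 Our contribution

Let $k$ be the number of links the hider can afford beyond a spanning tree, and let $d$ be the largest distance at which he may hide.

First, we locate the threshold (Theorem 1). The extra links add at most $\sqrt{kdn}$ steps to the value of the game on trees. For $d\ge4$, the value is $(1/2+o(1))n$ exactly when $(k+1)d=o(n)$. In particular, for fixed $d$, no sublinear number of extra links changes the leading term.

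Second, we show that the gain levels off (Theorem 2). For fixed $d$ and $n\to\infty$, the value is at most $2n/3+k/6+o(n)$, while about $n/d$ extra links already secure $(2/3-O(1/d))n$. So, for large fixed $d$, the value rises from about $n/2$ to about $2n/3$ over the first $n/d$ extra links. It then stays close to $2n/3$ as long as $k/n$ is small.

Third, for $k=1$ we bound the value by $n/2+C(d)$ (Theorem 3). Bloch et al. ask whether this is possible.

Our main tool expresses the cost of a variant of depth first search through the length of a random trail from the source to the object (Lemma 1).

### 1.2 Related literature

Expanding search was introduced by Alpern and Lidbetter (2013) for networks known to both players. Search games on unknown networks go back to Anderson (1981) and Gal and Anderson (1990), where the seeker pays for every traversal of a link, including repeated ones. The closest work is that of Bloch et al. (2025). Our Lemma 1 extends their count for trees to all networks. Our hiding strategy develops their Example 1, in which a long cycle misleads depth first search, into a construction that works against every seeking strategy.

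Gladkov and Pak (2024) prove that randomized depth first search, started at a leaf of a graph of maximum degree three, is equally likely to reach either of two other leaves first. Petručeņa (2026) splits each node of an unknown graph into a path and runs this search on the result, with the different aim of avoiding fatal nodes. We use the same splitting, with the links in random order. Our lower bound, like the one in that paper, assigns labels as nodes are revealed.

The law of our random trail comes from uniform even subgraphs (see Grimmett and Janson, 2009). Its connection with depth first search is a graph analogue of the relation between kinetic walks and percolation interfaces (Weinrib and Trugman, 1985).

## 2 Preliminaries

**Graphs.** The hider's networks are simple, but auxiliary graphs may have parallel links. A *bridge* is a link that lies on no cycle. The *cycle rank* $\beta(G)$ is the number of links minus the number of nodes plus the number of components. The sets of links in which every node has even degree form a vector space of dimension $\beta(G)$ over the two-element field.

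**Joins.** Let $s\ne t$ be nodes of a connected graph. A *join* is a set of links in which exactly $s$ and $t$ have odd degree. The joins form a coset of the space above. A uniformly random join $J$ has two properties.

* **(J1)** A link on a cycle belongs to $J$ with probability $1/2$. A bridge belongs to $J$ if and only if it separates $s$ from $t$.
* **(J2)** Contract disjoint connected sets of nodes, dropping the links inside them, so that $s$ and $t$ remain distinct. Then the remaining links of $J$ form a uniformly random join of the contracted graph.

The first follows by adding a cycle to $J$ and by counting degrees on one side of a bridge. For the second, the restriction map is affine. It is onto because parities within a connected set can be corrected by links inside that set.

**The random trail.** Add to $J$ a dangling *marker* link at $s$ and another at $t$. At each node, independently, match the incident links of this set into pairs uniformly at random. Following the pairs from the marker at $s$ leads to the marker at $t$. The resulting walk $\gamma$ repeats no link, and we call it the *random trail*. We write $|\gamma|$ for its number of links, markers excluded.

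**Randomized DFS.** On first entering a vertex, this search tries the other edges of that vertex in uniformly random order. It proceeds recursively whenever an edge leads to a vertex not yet entered. Its *stack* is the current path of recursive calls. We use the standard fact that, before backtracking from a vertex, the search enters everything reachable from it through unentered vertices.

## 3 The model

There are $n$ labelled nodes, one of which is the source $s$. The hider has budget $b=n-1+k$. He chooses a connected network $G$ with at most $b$ links and a node $h\neq s$ within distance $d$ of $s$, where $1\le d\le n-1$.

The seeker starts with $s$ visited. She sees all links incident to visited nodes, together with the labels of their ends. In each step she visits a new neighbour of the visited set. Let $T$ be the number of steps up to and including the visit to $h$. The hider maximizes $\mathbf E(T)$ and the seeker minimizes it.

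This is the game of Bloch et al. (2025) with the benefit function of their Section 4.2. It is finite and zero-sum, and we denote its value by $\mathrm{val}(n,d,k)$. By their Lemma 2, the hider can guarantee
$$\mathrm{val}(n,d,k)\ge \frac{n+d-1}{2} \tag{1}$$
by hiding uniformly in the crown of a *palm tree*, that is, a path from $s$ ending in a star whose leaves are at distance $d$.

Some procedures below may end before all nodes are visited. The seeker then continues arbitrarily.

## 4 The analysis

### 4.1 The threshold budget

We begin with a seeking strategy, the *split DFS*. Replace each node $v$ by a path of $\deg(v)+1$ *copies*. Attach the links of $v$ and a new leaf $v^*$ to these copies, one to each, in uniformly random order. The resulting graph $\Gamma$ is simple and has maximum degree at most three. We speak of vertices and edges in $\Gamma$, and keep the word link for the edges that come from $G$.

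The seeker runs the randomized DFS on $\Gamma$ from $s^*$. A node is *entered* when the first of its copies is, and she visits it at that moment. The visit reveals its links, so she can build $\Gamma$ as she goes.

Next we define a hiding strategy. Let $d\ge4$ and
$$p=\min\{k,\ \lfloor n/(d+1)\rfloor-1\}.$$
A *flower* consists of the following parts, which meet only at $s$:

* $p$ *petals*, each a cycle through $s$ with $d+1$ further nodes;
* $q=\lfloor (n-1-p(d+1))/d\rfloor\ge1$ *stalks*, each a path from $s$ with $d$ further nodes;
* one shorter path from $s$ containing any remaining nodes.

It has $n-1+p$ links. Under *mixed hiding in a flower*, the hider labels the nodes other than $s$ uniformly at random and hides at the end of a uniformly random stalk.

**Theorem 1.** *For all $n,d,k$,*
$$\mathrm{val}(n,d,k)\le\frac{n+d-1}{2}+\sqrt{kdn}.$$
*If $d\ge4$, then*
$$\mathrm{val}(n,d,k)\ge \frac n2+\frac{(d-3)p}{6}.$$
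*Consequently, as $n\to\infty$ with $d=d(n)\ge4$ and $k=k(n)$, the ratio $\mathrm{val}(n,d,k)/n$ tends to $1/2$ if and only if $(k+1)d/n\to0$.*

The proof rests on two lemmas, one for each player.

**Lemma 1.** *Let $G$ be connected, possibly with parallel links, and let $t\ne s$. The split DFS can be coupled with the random trail $\gamma$ from $s$ to $t$ so that, given $\gamma$, each node off $\gamma$ is entered before $t^*$ with probability $1/2$.*

*Proof.* Fix $\Gamma$ and a simple path $P=x_0\dots x_l$ from $s^*$ to $t^*$. A *piece* is either a component of $\Gamma-V(P)$ or a chord of $P$. Each vertex of $P$ of degree three has one side edge, which attaches it to one piece. Call such a vertex *final* if no later vertex of $P$ is attached to the same piece. If $P$ has $D$ vertices of degree three and $c$ pieces, then $D-c$ of these vertices are not final.

We claim that the stack on entering $t^*$ is $P$ if and only if each non-final $x_i$ tries the edge to $x_{i+1}$ before its side edge. Suppose the search has just entered $x_i$ with stack $x_0\dots x_i$. Suppose also that, off $P$, it has entered only pieces whose final vertex precedes $x_i$.

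* If $x_i$ is not final and tries its side edge first, then $t^*$ is reachable through that edge by unentered vertices. So $t^*$ is entered with a stack other than $P$.
* If $x_i$ is final and tries its side edge first, then the search explores exactly its piece, or nothing in the case of a chord, and returns to $x_i$.

The claim follows by induction. Hence the stack is $P$ with probability $2^{-(D-c)}$. Given this event, the orders at final vertices are still uniform. So each component of $\Gamma-V(P)$ is entered entirely before $t^*$ with probability $1/2$, and otherwise not at all.

Because degrees are at most three, a join of $\Gamma$ for $s^*,t^*$ is a disjoint union of one path and some cycles. The number of joins whose path is $P$ is therefore $2^{\beta(\Gamma-V(P))}$. Suppose $P$ has $c_1$ chords. Removing $V(P)$ removes $l+1$ vertices and $l+D-c_1$ edges, and leaves $c-c_1$ components. It thus lowers the cycle rank by $D-c$. Hence the stack has the same law as the path of a uniformly random join of $\Gamma$.

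Finally, each join of $G$ extends uniquely to a join of $\Gamma$. Along the copies of a node, the extension connects the first used attachment to the second, the third to the fourth, and so on. The order of the attachments is uniform, so these pairings are uniform and independent. The path therefore projects to the random trail. The copies of a node off the trail all lie in one component of $\Gamma-V(P)$, which completes the proof. ∎

The trail contains at most $|\gamma|$ nodes other than $s$. Taking $t=h$, we see that the split DFS satisfies
$$\mathbf E(T)\le \frac{n-1+\mathbf E|\gamma|}{2}. \tag{2}$$

**Lemma 2.** *Against mixed hiding in a flower, every seeking strategy has $\mathbf E(T)\ge d(q+1)/2+2dp/3$.*

*Proof.* Fix a pure seeking strategy. The order in which it completes the stalks does not depend on $h$. So the expected number of stalks completed by step $T$ is $(q+1)/2$. It remains to show that each petal has at least $d$ visited nodes at step $T$ with probability at least $2/3$.

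Consider one petal and the stalk of $h$. Condition on the labels of all other nodes, and on the set $\{a_1,a_2,a_3\}$ of labels of the three neighbours of $s$ in these two parts. Put the remaining labels in uniformly random order and assign them to nodes as those are first seen. This produces a uniform labelling. Condition on that order as well. Three equally likely scenarios remain, according to which $a_i$ begins the stalk.

Call a scenario *lucky* if $h$ is visited while fewer than $d$ nodes of the petal have been. Before the visit to $h$ and before the $d$-th visit to the petal, every visit to one of the three branches reveals just one new node. So any two scenarios produce the same moves, up to and including the first move that is of one of these two kinds in either scenario.

If this move is the $d$-th visit to the petal in some scenario, that scenario is not lucky. If it is the visit to $h$ in scenario $i$, then it is the $d$-th visit to the branch of $a_i$. In the other scenario this branch lies in the petal, so the other scenario is not lucky. Hence at most one of the three scenarios is lucky. ∎

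*Proof of Theorem 1.* For $k=0$ the upper bound follows from (2), and for $k\ge dn$ it is trivial. Otherwise let $\varepsilon=\sqrt{k/(dn)}$. The seeker ignores each link independently with probability $\varepsilon$ and runs the split DFS on what remains of the component of $s$.

Let $Y$ be the number of remaining links that lie on remaining cycles. Let $f(x)$ be the expected cycle rank when each link of $G$ is retained with probability $x$. Then
$$f'(x)=\sum_{e}\Pr(\text{the ends of }e\text{ are connected by retained links other than }e),$$
which is non-decreasing in $x$. Hence $\varepsilon f'(1-\varepsilon)\le f(1)\le k$, and
$$\mathbf E(Y)=(1-\varepsilon)f'(1-\varepsilon)\le k/\varepsilon.$$

Fix a shortest path from $s$ to $h$. If it survives, at most $d$ bridges separate $s$ from $h$, so $|\gamma|\le d+Y$ by (J1). It fails to survive with probability at most $\varepsilon d$, and in that case $T\le n-1$. By (2),
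$$\mathbf E(T)\le\frac{n+d-1}{2}+\frac{k}{2\varepsilon}+\frac{\varepsilon dn}{2}=\frac{n+d-1}{2}+\sqrt{kdn}.$$

The lower bound follows from Lemma 2, since $d(q+1)\ge n-p(d+1)$.

If $(k+1)d=o(n)$, the upper bound and (1) give $\mathrm{val}/n\to1/2$. Conversely, suppose that $\mathrm{val}/n\to1/2$. Then $d=o(n)$ by (1), and $dp=o(n)$ because $d-3\ge d/4$. Since $d(\lfloor n/(d+1)\rfloor-1)\ge 4n/5-2d$, we have $p=k$ for large $n$. Hence $kd=o(n)$. ∎

Thus, when $(k+1)d=o(n)$, the palm tree is within $o(n)$ of optimal although it uses none of the extra links.

### 4.2 Budgets above the threshold

By (J1), $\mathbf E|\gamma|\le (b+d)/2$. So (2) gives $\mathrm{val}(n,d,k)\le(3n+k+d)/4$ for all parameters. The split DFS alone cannot improve the constant $3/4$.

*Example 1.* Take a cycle on $n-1$ nodes through $s$, and let $h$ be a leaf attached to a neighbour of $s$. The random trail goes the long way round with probability $1/2$. The split DFS therefore takes $3n/4+O(1)$ steps in expectation. △

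To reach $2/3$, we need a typical link to lie on the trail with probability at most $1/3$ rather than $1/2$. This holds for a stretch of the trail that leaves a given node and returns to it, because the pairing at that node cuts the stretch off one time in three. We therefore modify the network so that almost all of the trail consists of such stretches.

The strategy uses a probability $\varepsilon$ and integers $\Delta<\Delta'$ and $r\le L$. The integers are drawn at random, as specified in the Appendix.

* A node other than $s$ is *discarded* if its degree lies in $(\Delta,\Delta']$. Let $G_1$ be $G$ without the discarded nodes. Degrees always refer to $G$, and distances below refer to $G_1$.
* The *hubs* are $s$ and the nodes of degree above $\Delta'$. A node is *near* if it is within distance $r$ of a hub.
* Each link is *red* with probability $\varepsilon$ and *blue* with probability $\varepsilon$, all independently. A node is red if a path in $G_1$ of at most $r$ red links joins it to a hub. Blue nodes are defined in the same way. Hubs have both colours.
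* A node is *kept* if it is within distance $L$ of a red node. Let $G_2$ be the component of $s$ among the kept nodes, with each link of $G$ that leaves it redirected to a new dummy leaf.
* A *cluster* is a component of the graph formed by the blue nodes and the blue links between them. Each cluster contains a hub and consists of kept nodes. Let $G_3$ be $G_2$ with its clusters contracted.

The *hub DFS* runs the split DFS on $G_3$, which the seeker discovers as follows. At the start, and whenever she visits a node, she also visits everything reachable from that node along coloured links. This tells her its colours and its cluster.

When the DFS first follows a link of $G$ to a node $v$, she visits $v$. If $v$ is not discarded, she must decide whether it is kept. If visited nodes already form a path in $G_1$ of length at most $L$ from $v$ to a red node, it is. Otherwise she *tests* $v$. She goes through the nodes of $G_1$ in order of distance from $v$, breaking ties by label, until she meets a red node or exhausts distance $L$. No node is tested twice.

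**Theorem 2.** *For each fixed $d$, as $n\to\infty$, uniformly in $k$,*
$$\mathrm{val}(n,d,k)\le\frac{2n}{3}+\frac k6+o(n).$$
*If $d\ge4$ and $k\ge n/(d+1)$, then*
$$\mathrm{val}(n,d,k)\ge\frac{2n}{3}-\frac{2n}{3(d+1)}-\frac d3.$$
*In particular, for every constant $\kappa\ge1$, the upper and lower limits of $\mathrm{val}(n,d,\lceil\kappa n/d\rceil)/n$ as $n\to\infty$ both tend to $2/3$ as $d\to\infty$.*

The proof is in Appendix A. In the regime of the last statement, the flower and the hub DFS are both asymptotically optimal.

### 4.3 Budget $b=n$

For $k=1$, Theorem 1 gives $n/2+O(\sqrt{dn})$. To remove the dependence of the error on $n$, we replace the random deletion of links by two rules that never cut off the object.

Call a vertex on the stack *spent* if the stack leaves it by the last edge in its order. The *pruned DFS* is the split DFS with the following restrictions.

1. Until the cycle is closed, skip a link if the stack, extended by that link, would end in a subpath that has $d+1$ links and whose inner vertices are all spent.
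2. After the cycle is closed, skip every link into a node at distance more than $d$ from $s$.

The cycle is *closed* when an edge that is tried and not skipped leads to an entered vertex. From then on the seeker knows the only cycle of $G$, so she knows the true distance of every node she sees.

**Theorem 3.** *For all $n$ and $d$, the pruned DFS guarantees $\mathrm{val}(n,d,1)\le n/2+d\,2^{12d}$.*

The proof is in Appendix B.

## 5 Conclusions

When $4\le d=o(n)$, cycles change the leading term of the search time only if there are at least of order $n/d$ of them. For large fixed $d$, about $n/d$ cycles raise it by about a third. Further links then add little until their number is comparable with $n$.

Several questions remain open. We have not determined the value for $k=\kappa n/d$ with $0<\kappa<1$, nor the threshold for $d\in\{2,3\}$. The upper bound of Theorem 2 is proved only for fixed $d$, and its error term decays very slowly. We conjecture that $2n/3+o(n)$ is an upper bound for every budget whenever $d=o(n)$. Finally, the constant in Theorem 3 is exponential in $d$, whereas (1) requires only linear growth.

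## Appendix

### A. The value above the threshold

Fix $d$ and an integer $M\ge2$, and let $\varepsilon=1/M$. The upper bound of Theorem 2 is trivial for $k\ge2n$, so we assume that $G$ has $m\le3n$ links.

**Lemma 3.** *For all $\Delta\ge2$ and $r\ge1$ there is an integer $Z=Z(\Delta,r)\ge\max\{d,r\}$, independent of $G$ and $\Delta'$, with the following property. Take any fixed sequence of distinct near nodes. Let $N$ be the number of terms before the first red one, or the length of the sequence if none is red. Then $\mathbf E(N\mathbf 1_{N>Z})\le\varepsilon$. The same holds for blue.*

*Proof.* The event $N\ge j$ is possible only if none of the first $j$ terms is a hub. For each of these terms choose a shortest path to the set of hubs. It has at most $r$ links, and all its nodes but the last have degree at most $\Delta$.

If two such paths share a link, their starting points are joined by a path of length at most $2r-2$ through nodes of degree at most $\Delta$. So we can greedily choose at least $j/\Delta^{2r}$ of the paths with no link in common. Each is entirely red with probability at least $\varepsilon^r$. Hence
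$$\Pr(N\ge j)\le(1-\varepsilon^r)^{j/\Delta^{2r}},$$
and any large enough $Z$ works. ∎

**The parameters.** For a given $\Delta$, let
$$r_0=1,\qquad r_{j+1}=r_j+2\cdot4^{2MZ(\Delta,r_j)}+1.$$
Let $\Delta_0=M$ and $\Delta_{i+1}=\Delta_i+M\max_{j<M}Z(\Delta_i,r_j)$, where the $r_j$ are computed for $\Delta_i$. The seeker makes three successive uniform choices.

1. She chooses $i\in\{0,\dots,dM-1\}$ and sets $(\Delta,\Delta')=(\Delta_i,\Delta_{i+1})$.
2. She chooses $j\in\{0,\dots,M-1\}$ and sets $r=r_j$, $Z=Z(\Delta,r)$ and $I=MZ$.
3. She chooses $L\in\{4^{I+1},4^{I+2},\dots,4^{2I}\}$.

All parameters are bounded in terms of $d$ and $M$. Moreover, $L\ge\max\{d,r\}$ and $\Delta'\ge Z/\varepsilon$.

Call a node *ordinary* if it is near and not blue. Call a visit made during the hub DFS *auxiliary* unless it is the visit to an ordinary node at the moment the DFS enters it.

**Lemma 4.** *The expected number of auxiliary visits is at most $22\varepsilon n$.*

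*Proof.* Every auxiliary visit is to a node of one of four kinds.

(a) *Nodes of degree above $\Delta$.* There are at most $2m/\Delta\le6\varepsilon n$ of them.

(b) *Ends of coloured links.* Their expected number is at most $4\varepsilon m\le12\varepsilon n$. Kinds (a) and (b) include all red and all blue nodes other than $s$.

(c) *Nodes of $G_1$ that are not near and are reached by the DFS or by a test.* Such a node is within distance $L+1$ of a kept node. Its distance from the hubs therefore lies in $(r,r+2L+1]\subseteq(r_j,r_{j+1}]$. Given $i$, these $M$ intervals are disjoint, so the expected number of such nodes is at most $\varepsilon n$.

(d) *Near nodes that are not red and are visited in tests.* We first bound the number $R$ of tests. Let $\rho(v)$ be the distance from $v$ to the red nodes, which does not depend on $L$. A tested node has a kept neighbour, so $\rho(v)\le L+1$. The $I$ possible intervals $(L/2,L+1]$ are disjoint. Hence the expected number of tested nodes with $\rho(v)>L/2$ is at most $n/I$.

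Now consider a tested node $v$ with $\rho(v)\le L/2$. When its test begins, the visited nodes contain a simple path in $G_1$ from $v$ to $s$. Since $s$ is red, this path is longer than $L$. Let $B_v$ be the set of its first $L/4$ nodes. After the test, the visited nodes also contain a path of length at most $L/2$ from $v$ to a red node.

Suppose another such node $v'$ were tested later and $B_{v'}$ met $B_v$. The seeker would then already know a path of length at most $L/4+L/4+L/2$ from $v'$ to a red node, and would not test $v'$. So the sets $B_v$ are disjoint, and there are at most $4n/L\le n/I$ of them. Thus $\mathbf E(ZR)\le2\varepsilon n$.

For each node $v$ of $G_1$, list the near nodes of its component by distance from $v$, breaking ties by label. This list does not depend on the colours. Let $N_v$ be the corresponding variable of Lemma 3. The number of nodes of kind (d) is at most
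$$\sum_{v\text{ tested}}N_v\le ZR+\sum_vN_v\mathbf 1_{N_v>Z},$$
whose expectation is at most $3\varepsilon n$. Adding the four bounds proves the lemma. ∎

Suppose that $h$ lies in $G_2$ and outside the cluster of $s$. Let $t$ be the node of $G_3$ that contains $h$, and let $\gamma$ be the random trail in $G_3$ from the cluster of $s$ to $t$. Let $X$ be the number of ordinary nodes on $\gamma$. In all other cases put $X=0$.

**Lemma 5.** $\mathbf E(X)\le m/3+30\varepsilon n+4\mathbf E(Z)$.

*Proof.* Condition on the parameters and on the red links. This fixes $G_2$, and we may assume that it contains $h$. Independently of the blue links, draw a uniform join $J$ of $G_2$ for $s,h$ and uniform pairings at its nodes. By (J2), we can generate $\gamma$ by restricting $J$ to $G_3$, keeping the pairings at nodes that are not blue, and drawing fresh pairings at the clusters. By (J1), no link to a dummy leaf is in $J$.

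The pairings at nodes that are not blue group the links of the restricted join into maximal trails, which we call *strands*. The trail $\gamma$ is a concatenation of strands, each starting at a cluster. Each of these strands has at most as many ordinary nodes as links.

For each strand with an end at a cluster, select one such cluster $x$ before the pairings at the clusters are drawn. Call the strand *enclosed* if it lies on $\gamma$ and $\gamma$ passes through $x$ both before and after it.

*Enclosed strands.* Fix the blue links, $J$, the strands and one particular strand. Reveal the pairings at all clusters other than its selected cluster $x$. The links and markers then form trails that are interrupted only at $x$. The strand can be enclosed only if it lies on a trail with both ends at $x$, and the trails from the two markers also end at $x$.

In that case, cut the trail containing the strand in the middle. There are now four loose ends leading to $x$, namely the two halves and the two markers. Every other trail that ends at $x$ has both ends there. By symmetry, the uniform pairing at $x$ connects the four loose ends in each of the three possible ways with probability $1/3$. If it connects the two halves to each other, the strand is off $\gamma$. So the strand is enclosed with probability at most $2/3$.

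A link of an enclosed strand lies on a closed trail, so it is not a bridge of $G_3$. By (J1), each link that is not a bridge is in $J$ with probability $1/2$. Hence the enclosed strands contain at most $\frac12\cdot\frac23\,m=m/3$ links in expectation.

*Other strands.* A strand of $\gamma$ that is not enclosed either immediately precedes the first passage through its selected cluster or immediately follows the last. Every cluster contains a hub, so there are at most
$$2(1+2m/\Delta')\le2+12\varepsilon n/Z$$
such strands. Those with at most $2Z$ ordinary nodes contribute at most $4Z+24\varepsilon n$ to $X$.

It remains to count links on strands with more than $2Z$ ordinary nodes. From a link $e\in J$, follow the pairings of $G_2$ in each of the two directions and list the near nodes in order of first appearance. The two lists do not depend on the blue links. Each ordinary node on the strand of $e$ appears in one of the lists before any blue term. By Lemma 3, the probability that $e$ lies on a strand with more than $2Z$ ordinary nodes is at most $2\varepsilon$. These strands contribute at most $2\varepsilon m\le6\varepsilon n$ in expectation. ∎

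*Proof of Theorem 2.* Fix a shortest path from $s$ to $h$ in $G$. The $dM$ intervals $(\Delta_i,\Delta_{i+1}]$ are disjoint, so this path contains a discarded node with probability at most $\varepsilon$. In that event we use $T\le n$. Otherwise all its nodes are kept, because $s$ is red and $L\ge d$.

If $h$ is in the cluster of $s$, it is found by auxiliary visits alone. If not, it is visited by the time the DFS enters $t^*$. By Lemma 1 applied to $G_3$, the expected number of ordinary nodes entered by then, given $G_3$ and $\gamma$, is at most $(n+X)/2$. Lemmas 4 and 5 give
$$\mathbf E(T)\le\varepsilon n+22\varepsilon n+\frac{n+\mathbf E(X)}2\le\frac n2+\frac m6+38\varepsilon n+2\mathbf E(Z).$$
Here $m\le n+k$, and $Z$ is bounded in terms of $d$ and $M$. Since $M$ is arbitrary, the upper bound follows.

If $k\ge n/(d+1)$, then $p\ge n/(d+1)-2$. Substituting this in Theorem 1 gives the lower bound. The last statement follows from the two bounds. ∎

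### B. The value when $b=n$

*Proof of Theorem 3.* Fix $\Gamma$, and let $Q$ be a simple path from $s^*$ to $h^*$ with the fewest links. It has at most $d$ links, so neither rule stops a search whose stack follows $Q$. We count the nodes with a copy on $Q$ as always visited. For every other node $v$, let $P_v$ be the probability that $v$ is entered before $h^*$.

Suppose a component of $\Gamma-V(Q)$ is attached at a vertex of $Q$ that is not on the cycle. It is entered before $h^*$ only if its edge is tried first, so its nodes have $P_v\le1/2$. This settles the case in which $G$ is a tree or $Q$ avoids the cycle.

Otherwise write the cycle of $\Gamma$ as $c_0c_1\dots c_wc_{w+1}$, with $c_{w+1}=c_0$, so that $Q$ follows it from $c_0$ to $c_x$. The search makes its first pass from $c_0$ either *forward*, through $c_1$, or *backward*, through $c_w$, each with probability $1/2$.

For $1\le i\le w$, call $c_i$ *early* if it has no edge off the cycle or tries that edge first, and *late* otherwise. We may fix these choices in advance by independent fair coins. A *run* is a subpath of $c_0\dots c_{w+1}$ that begins and ends with a link, has $d+1$ links, and has only early inner vertices. The vertex $c_0$ is not spent during the first pass. So that pass stops at the last link of the first run it meets, and it closes the cycle if there is no run. There is no run within $c_0\dots c_x$.

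*The search reaches $h^*$.* This is clear if $c_x$ is first entered along $Q$. Suppose it is first entered on a backward pass. If $c_x$ is early, it is not spent while its side tree is searched, so Rule 1 does not block the rest of $Q$. If $c_x$ is late, the pass continues and closes the cycle, after which only Rule 2 applies.

*Side trees at $c_y$ with $0<y<x$.* If a backward first pass reaches $c_x$, such a tree is entered before $h^*$ only if $c_x$ is late. In every other case it is entered before $h^*$ only if $c_y$ is early. Which case occurs is independent of both coins, so $P_v\le1/2$.

*The remaining nodes.* Each of them is either a cycle node, whose copies on the cycle are $c_y,\dots,c_{y'}$ with $y>x$, or a node off the cycle in the side tree of some $c_y$ with $y>x$. In the latter case put $y'=y$.

Let $U$ be the event that there is no run within $c_x\dots c_y$. Let $W$ be the event that there is no run within $c_{y'}\dots c_{w+1}$. These events do not depend on the direction of the first pass or on the coins at $c_x$ and $c_y$. Let $\pi$ be the probability that there is no run within $c_x\dots c_{w+1}$, so that $\Pr(U\cap W)\ge\pi$.

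If the first pass is forward, or if $W$ fails, then $v$ can be entered before $h^*$ only if $U$ holds and $c_x$ is late. So the conditional probability of this is at most $1/2$ when $U$ fails, and also when $W$ fails. Now condition on $U\cap W$.

* For a cycle node, the conditional probability is at most $\frac12\cdot\frac12+\frac12=\frac34$.
* For a node in a side tree, a backward first pass enters it before $h^*$ only if $c_y$ is early. So the conditional probability is at most $1/2$.
* Suppose this node is also at distance more than $d$ from $s$. If the first pass is forward and $c_x$ and $c_y$ are both late, the cycle is closed before the search returns to $c_y$, and Rule 2 excludes the node. So the conditional probability is at most $3/8$.

Let $\ell$ be the number of remaining cycle nodes. Let $B$ be the number of remaining nodes off the cycle at distance more than $d$ from $s$. If there is a run within $c_x\dots c_{w+1}$, then $U\cap W$ can hold for a cycle node only if that node is one of the $d$ nodes inside the run. So the sum of $\Pr(U\cap W)$ over the cycle nodes is at most $\pi\ell+d$. Therefore
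$$\mathbf E(T)\le\frac{n+d-1}{2}+\frac d4+\pi\Big(\frac\ell4-\frac B8\Big). \tag{3}$$

If $B\ge2\ell$ or $\ell<6d$, the last term is at most $3d/2$. Suppose that $B<2\ell$ and $\ell\ge6d$. The cycle nodes at distance more than $d$ from $s$ form an arc of at least $\ell-2d$ nodes. Each side edge along this arc leads to a different leaf $v^*$ of an arc node or to a different node counted in $B$. So the arc has fewer than $3\ell$ side edges.

The arc contains at least $\ell/(2d)$ disjoint blocks of $d$ consecutive nodes, and at least $\ell/(4d)$ of them have at most $12d$ side edges. Each of these blocks yields a run with probability at least $2^{-12d}$, independently of the others. Hence
$$\frac{\pi\ell}{4}\le\frac\ell4\exp\Big(-\frac{\ell}{4d\,2^{12d}}\Big)\le\frac{d\,2^{12d}}{e}.$$
In both cases, (3) gives $\mathbf E(T)\le n/2+d\,2^{12d}$. ∎
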